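# A Sharp Contamination Threshold for the Linear Gaussian-Vacuous Mixture Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The linear Gaussian-vacuous mixture filter of Benavoli, Zaffalon and Miranda makes the Kalman filter robust by letting each state transition be arbitrary with probability $\delta$. Its long-run behaviour was left open. We study it for reachable and observable time-invariant systems with state space $\mathbb R^n$ and $m<n$ linearly independent outputs. Suppose that the actual noises are stationary and ergodic with finite variance, and that the prior gives positive lower probability to some bounded set. We prove that there is a threshold $\delta_c\in(0,1)$. Below it, the lower prevision of the estimation error converges exponentially fast to a stationary, non-vacuous limit that does not depend on the prior. Above it, this lower prevision becomes vacuous, even in the measured coordinates. Under a rank condition satisfied by all single-output systems, we obtain $\delta_c$ in closed form; for nominal Gaussian data it is smaller than $e^{-(n-m)/2}$. These results follow from finite-time bounds for individual measurement sequences.

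***Index Terms*—** Coherent lower previsions, filter stability, robustness, observability index, Kalman filter.

## I. INTRODUCTION

This paper is concerned with what happens to a set of posterior distributions when it is propagated through a long sequence of measurements. For a single linear Gaussian model the answer is classical. Under reachability and observability, the Kalman filter (KF) forgets its prior and reaches a steady state [1].

Benavoli, Zaffalon and Miranda [2] extended Bayesian filtering to sets of distributions by means of Walley's coherent lower previsions (CLPs) [3]. Their main special case is the *linear Gaussian-vacuous mixture* (LGVM) filter, in which every transition is Gaussian with probability $1-\delta$ and arbitrary otherwise. They asked how this filter behaves as $t\to\infty$ and when it converges. They also suggested truncating the recursion, on the intuition that the remote past loses its influence. Both questions bear on whether the method can be left running, since new imprecision enters at every step.

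Three lines of earlier work are relevant. The first is the stability theory of nonlinear filters, based on mixing [4] or local Doeblin conditions [5], [6], and including recent bounds for misspecified dynamics [7]. It treats one fixed sequence of transition kernels. A lower prevision is instead an infimum over all contaminations, taken after the data are known, and these contaminations satisfy no common tightness or drift condition.

The second concerns robust variants of the KF. The set-valued KF [8] is imprecise only in the initial state. Minimax filters over divergence balls converge for a sufficiently small tolerance [9], but the known range is not tight. Critical probabilities are known for point estimation with lost [10] or corrupted [11] measurements, where they reflect a real lack of information in the data.

The third shows that conditioning can make a set of distributions large, through dilation [12], brittleness [13] or persistent ambiguity about a fixed parameter [14]. Related concerns motivate the likelihood-penalised filters of [15]. None of these works gives a criterion for the filter of [2]. We know of no convergence result for it on $\mathbb R^n$ at any $\delta>0$.

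Our contributions are as follows. We consider reachable and observable systems on $\mathbb R^n$ with $m<n$ linearly independent outputs, and priors that satisfy a mild regularity condition (Definition 1).

First, we bound the lower probability of a credibility region from above and from below in terms of one statistic of the data (Theorem 1). The mechanism is simple. If $\nu$ is the observability index, a jump of any size can stay hidden from $\nu-1$ measurements. By chaining such jumps, a hypothesis can remain arbitrarily far away while fitting the data. We prove that these chains are the only obstruction: what matters is whether their weight outgrows that of the nominal model.

Second, the same statistic controls exponential forgetting in total variation, uniformly over all contaminations (Theorem 2). This gives an error bound for a truncated filter.

Third, for stationary ergodic noises with finite variance, there is a sharp threshold between convergence to a non-vacuous steady state and convergence to vacuity (Theorem 3). Under a rank condition it equals

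$$\delta_c=\Bigg[\sum_{j=0}^{\nu-1}e^{j\bar\eta/2}\prod_{i=0}^{j-1}\Big(\frac{\det S}{\det S_i}\Big)^{1/2}\Bigg]^{-1}\tag{1}$$

(Theorem 4). Here $S$ and $S_i$ are KF innovation covariances, and $\bar\eta$ is the mean squared normalised innovation of the KF. Moreover, for every $\delta>0$, some noise law inside the assumed class makes the filter vacuous (Corollary 2).

## II. BAYESIAN FILTERING

The nominal model is

$$x_k=Ax_{k-1}+w_k,\qquad y_k=Cx_k+v_k,\tag{2}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$ and independent noises $w_k\sim\mathcal N(0,Q)$, $v_k\sim\mathcal N(0,R)$. **Throughout, $R>0$, $(A,Q^{1/2})$ is reachable, $(A,C)$ is observable, and $C$ has rank $m<n$.** Remark 1 treats $m=n$. Until Sec. VI, the measurements are an arbitrary fixed sequence.

Let $O_j$ be the matrix that stacks $C,CA,\dots,CA^{j-1}$. The observability index $\nu\ge2$ is the least $j$ with $\ker O_j=\{0\}$. These kernels decrease strictly up to $j=\nu$.

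We write $F(x,\cdot)=\mathcal N(Ax,Q)$ and $\ell_k(x)=\mathcal N(y_k;Cx,R)$. For a measure $\rho$, $\rho(g)$ is the integral of $g$, $\rho(1)$ is the total mass and $\|\rho\|$ is the total variation norm. The letter $K$ denotes constants that may change from line to line. They depend only on the model and on the parameters named in the statement at hand.

Let $P$, $S$ and $G$ be the steady-state filtered covariance, innovation covariance and gain. Fix $\hat x_0$ and set

$$e_k=S^{-1/2}(y_k-CA\hat x_{k-1}),\qquad \hat x_k=A\hat x_{k-1}+GS^{1/2}e_k .$$

Let $\Phi_k=\mathcal N(\hat x_k,P)$, and let $B_k(a)$ be the closed ball of radius $a$ about $\hat x_k$. Define

$$p_{r,t}=\prod_{k=r+1}^t\frac{e^{-|e_k|^2/2}}{\det(2\pi S)^{1/2}},\qquad V_{r,t}=\sum_{k=r+1}^t(1+|e_k|^2).$$

Let $U_{r,t}$ be the unnormalised nominal filter, that is, the composition of the maps $\rho\mapsto\ell_k\cdot(\rho F)$ for $k=r+1,\dots,t$. Then $\Phi_rU_{r,t}=p_{r,t}\Phi_t$. We put $\beta_{r,t}(x)=U_{r,t}(x,\mathbb R^n)/p_{r,t}$.

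We also need the KF restarted from a known state $x_r=x$. Denote its matrices after $i$ steps by $P_i,S_i,G_i$, with $P_0=0$ and $S_0=R$. We use the following standard facts [1, Ch. 4]:

- $P>0$, $P_i\le P$ and $R\le S_i\le S$;
- $(I-GC)A$ is stable;
- $P_i,S_i,G_i$ converge exponentially fast to $P,S,G$.

Hence there is $\lambda\in(0,1)$ such that these convergence errors are $O(\lambda^i)$ and any product of $j$ consecutive matrices $(I-G_iC)A$ is $O(\lambda^j)$.

The restarted posterior at time $r+i$ is $\mathcal N(\hat x_{r+i}+d_i,P_i)$. Its *offset* satisfies $d_0=x-\hat x_r$ and $d_i=(I-G_iC)Ad_{i-1}+(G_i-G)S^{1/2}e_{r+i}$. Therefore

$$|d_i|\le K\lambda^i\Big(|d_0|+\sum_{l=1}^i|e_{r+l}|\Big).\tag{3}$$

For $1\le s\le r$ and $j=r-s+1$, let $L_{s,r}(z)=\ell_s(z)U_{s,r}(z,\mathbb R^n)$. This is the nominal density of $(y_s,\dots,y_r)$ given $x_s=z$. It is Gaussian with mean $O_jz$ and a fixed nonsingular covariance, so

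$$L_{s,r}(z)\le c_j:=\prod_{i=0}^{j-1}\det(2\pi S_i)^{-1/2}\le c_1^{\,j}.\tag{4}$$

The first inequality is an equality when $O_jz=(y_s,\dots,y_r)$.

Given a horizon $t$ and $T>0$, call a time $r\in\{0,\dots,t\}$ *quiet* if $|e_k|\le T(1+|k-r|)$ for $k=1,\dots,t$, and *loud* otherwise. A given $e_k$ violates this inequality for at most $2|e_k|/T$ values of $r$. Thus

$$e_{r+1},\dots,e_t\ \text{ make at most }V_{r,t}/T\text{ times loud.}\tag{5}$$

**Lemma 1.** For all $T,a,\theta>0$ there is $K$ such that, whenever $r$ is quiet and $r\le u\le t$:

(a) $U_{r,u}(x,B_u(K))\ge p_{r,u}/K$ for $x\in B_r(a)$, and in particular $\beta_{r,u}\ge1/K$ on $B_r(a)$;

(b) $\beta_{r,u}\le K$ on $\mathbb R^n$;

(c) if $j=r-s+1\ge\nu$ and $L_{s,r}(z)>\theta^j$, then the KF restarted from $x_s=z$ has offset at most $Kj^2\lambda^j$ at time $r$.

*Proof:* (a) For $x\in B_r(a)$, (3) gives $|d_i|\le K(1+i)^2\lambda^i$. We have

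$$\log\beta_{r,u}(x)=\sum_{i=1}^{u-r}\log\frac{\mathcal N(S^{1/2}e_{r+i}-CAd_{i-1};0,S_i)}{\mathcal N(S^{1/2}e_{r+i};0,S)} .$$

The $i$th term is $O(i^4\lambda^i)$, so $|\log\beta_{r,u}|\le K$ on $B_r(a)$. A Gaussian with covariance at most $P$ has at least half of its mass within $(2\operatorname{tr}P)^{1/2}$ of its mean. This proves (a).

(b) The sum above has the form $a_0+a_1^Td_0-\frac12d_0^TJ_{u-r}d_0$. The matrices $J_i\ge0$ are non-decreasing in $i$ and do not depend on the data. Their kernels are eventually constant, so their pseudo-inverses $J_i^+$ are bounded. The bound for $|d_0|\le1$ shows that $|a_0|,|a_1|\le K$. Since $\beta_{r,u}$ is a bounded function, $a_1$ lies in the range of $J_{u-r}$. Hence $\sup\log\beta_{r,u}=a_0+\frac12a_1^TJ_{u-r}^+a_1\le K$.

(c) Let $Y=(y_s,\dots,y_{s+\nu-1})$. From $\theta^j<c_1^{j-\nu}L_{s,s+\nu-1}(z)$ we get $|Y-O_\nu z|^2\le Kj$. The vector $Y-O_\nu\hat x_s$ is a fixed linear function of $e_s,\dots,e_{s+\nu-1}$, and $|e_k|\le Tj$ for $s\le k\le r$. As $O_\nu$ is injective, $|z-\hat x_s|\le Kj$. Now apply (3). ∎

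## III. COHERENT LOWER PREVISIONS

A *gamble* is here a bounded Borel function on $\mathbb R^n$. A CLP is a superadditive, positively homogeneous functional $\underline E$ on gambles with $\underline E(g)\ge\inf g$. It is *vacuous* if $\underline E(g)=\inf g$ for all $g$. Its restriction to indicators is the lower probability $\underline P$.

### A. The LGVM filter

Fix $\delta\in(0,1)$, which is $1-\epsilon_w$ in the notation of [2], and put $\kappa=\delta/(1-\delta)$. The prior $\underline E_0$ is the lower envelope of a set $\mathcal P_0$ of probability measures. The transition CLP is $(1-\delta)F(x,g)+\delta\inf g$.

Following [2, Theorem 4], the updated prevision $\underline E_t(g)$ is the number $\mu$ that solves $\underline E_0(g_0)=0$, where $g_t=g-\mu$ and

$$g_{k-1}(x)=(1-\delta)F(x,\ell_kg_k)+\delta\inf_{z\in\mathbb R^n}\ell_k(z)g_k(z).\tag{6}$$

In [2] the state is formally confined to a bounded set, although the Gaussian integrals are evaluated on $\mathbb R^n$. We use $\mathbb R^n$ for the infimum as well, and return to bounded sets in Remark 2.

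A *selection* consists of a prior $\pi\in\mathcal P_0$ and sub-probability measures $q_1,q_2,\dots$. It defines $\rho_0=\pi$ and

$$\rho_k=\ell_k\cdot(\rho_{k-1}F+\kappa M_{k-1}q_k),\qquad M_k=\rho_k(1),\qquad\pi_k=\rho_k/M_k.\tag{7}$$

Note that $M_k\le(1+\kappa)c_1M_{k-1}$ and $\rho_t\ge\rho_rU_{r,t}$.

**Definition 1.** The prior is *$b$-regular* if, for all $\pi\in\mathcal P_0$ and $t\ge0$,

$$\pi U_{0,t}(B_t(b))\ge p_{0,t}/b,\qquad \pi U_{0,t}(1)\le b\,p_{0,t}.$$

By Lemma 1 with $r=0$, this holds for some $b$ whenever $\sup_k|e_k|/k<\infty$ and some bounded set has positive prior lower probability. The latter is true of the linear-vacuous priors of [2] with $\epsilon_x>0$. The prior $\{\Phi_0\}$ is regular for all data, with a fixed $b$.

**Lemma 2.** For a regular prior, $\underline E_t(g)$ is the infimum of $\pi_t(g)$ over all selections.

*Proof:* Since $\inf\ell_k=0$, we have $\inf\ell_kg_k\le0$, and this number is the infimum of $q(\ell_kg_k)$ over sub-probabilities $q$. Hence $(1-\delta)\inf_{q_k}\rho_k(g_k)=\rho_{k-1}(g_{k-1})$. By induction,

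$$\underline E_0(g_0)=(1-\delta)^t\inf M_t\,(\pi_t(g)-\mu).$$

For fixed $t$, $M_t$ is bounded away from $0$ and $\infty$. So the right-hand side vanishes exactly when $\mu=\inf\pi_t(g)$. ∎

### B. Decomposition by the last jump

As in [2, Eq. (46)] and in change-point filtering [16], we group terms by the time of the last jump:

$$\rho_r=\pi U_{0,r}+\sum_{s=1}^r\kappa M_{s-1}(\ell_sq_s)U_{s,r}.\tag{8}$$

For $r\ge1$, the first term can be merged with the term $s=1$ by replacing $M_0$ with $1/\delta$ and $q_1$ with $(1-\delta)\pi F+\delta q_1$. With this convention,

$$\rho_r=\sum_{s=1}^r\rho_r^s,\qquad\rho_r^s=\kappa M_{s-1}(\ell_sq_s)U_{s,r}.\tag{9}$$

Thus $\rho_r^s$ is a mixture of restarted KF posteriors, with weights $\kappa M_{s-1}L_{s,r}(z)\,q_s(dz)$. We use this convention in Lemma 3 and in the proof of Theorem 2.

## IV. LOWER PROBABILITY OF CREDIBILITY REGIONS

The next definition measures the weight of a chain of hidden jumps against that of the nominal model.

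**Definition 2.** For $r<t$ let

$$Z_{r,t}=\sup_{z_{r+1},\dots,z_t\in\mathbb R^n}\ \sum\ \prod_{[s,u]}\kappa L_{s,u}(z_s).\tag{10}$$

The sum is over the partitions of $\{r+1,\dots,t\}$ into intervals $[s,u]$ with fewer than $\nu$ elements, and the product is over the intervals of the partition. Let $Z_{t,t}=1$. For $\varepsilon\ge0$, the *deficit* is

$$\Delta_t(\varepsilon)=\max_{0\le r\le t}\Big\{\log\frac{Z_{r,t}}{p_{r,t}}+\varepsilon V_{r,t}\Big\}\ge0.$$

Concatenating partitions, and using (4) and the surjectivity of $C$, we get

$$Z_{r,t}\ge Z_{r,u}Z_{u,t},\qquad(\kappa c_1)^{t-r}\le Z_{r,t}\le((1+\kappa)c_1)^{t-r}.\tag{11}$$

Since $S\ge R$, it follows that

$$\log\frac{Z_{r,t}}{p_{r,t}}\ge\sum_{k=r+1}^t\Big(\log\kappa+\frac{|e_k|^2}2\Big).\tag{12}$$

The following lemma is the central estimate. It says that no selection can do substantially more harm than a chain of hidden jumps.

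**Lemma 3.** For all $\varepsilon,b>0$ there are $a,K$ such that every selection with a $b$-regular prior satisfies

$$M_u\le Ke^{\Delta_t(\varepsilon)}(\kappa c_1)^{u-t}\rho_t(B_t(a)),\qquad0\le u\le t.$$

*Proof:* Take $\theta=\varepsilon\kappa c_1/8$, and define quiet times with horizon $t$ and $T=4\log(2+1/\kappa)/\varepsilon$. Write $X=\rho_t(B_t(a))/p_{0,t}$, where $a\ge b$ is fixed below. Regularity gives $M_0\le KX$.

*Step 1: a renewal inequality.* Let $r\ge1$ be quiet. In (9), consider the pairs $(s,z)$ with $j=r-s+1\ge\nu$ and $\kappa L_{s,r}(z)>\theta^j$. By Lemma 1(c), applied with $\theta/(1+\kappa)$, their Gaussians have bounded offsets. Their total weight is therefore at most $2\rho_r(B_r(a_1))$ for some constant $a_1$. By $\rho_t\ge\rho_rU_{r,t}$ and Lemma 1(a), this is at most $KXp_{0,r}$ if $a$ is large enough.

For each $s$, the other pairs with $j\ge\nu$ weigh at most $M_{s-1}\theta^j$. At a loud time we use $M_r\le(1+\kappa)c_1M_{r-1}$ instead. So, for $1\le r\le t$,

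$$M_r\le KXp_{0,r}I_{\{r\text{ quiet}\}}+\sum_{s=1}^rM_{s-1}\,\omega(s,r),$$

$$\omega(s,r)=\kappa q_s(L_{s,r})I_{\{j<\nu\}}+\theta^j+(1+\kappa)c_1I_{\{s=r,\ r\text{ loud}\}}.$$

Iterating, we obtain

$$M_u\le KX\sum_{r\le u,\ r\text{ quiet or }0}p_{0,r}Y_{r,u},\tag{13}$$

where $Y_{r,u}$ is the sum of the products of the weights $\omega$ over all partitions of $\{r+1,\dots,u\}$ into intervals.

*Step 2: comparison of $Y$ with $Z$.* Expand the products, and cut each interval that carries a weight $\theta^j$ into $j$ singletons. A configuration with $i$ such singletons arises in at most $2^i$ ways. Hence $Y_{r,u}$ is at most a sum over the partitions in (10), in which an interval $[s,s']$ has weight $\kappa q_s(L_{s,s'})$ and a singleton $\{s\}$ has the additional weight

$$h_s=2\theta+(1+\kappa)c_1I_{\{s\text{ loud}\}}.$$

This additional weight is accounted for by adding to $q_s$ an atom of mass $h_s/(\kappa c_1)$ at a point where $Cz=y_s$. The enlarged measure has mass at most $e^{\varepsilon/4}$ if $s$ is quiet, and at most $e^{\varepsilon/4}(2+1/\kappa)$ if $s$ is loud.

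Each measure occurs at most once in each product. If the measures were probabilities, the sum would be an average of the sums in (10). Therefore

$$Y_{r,u}\le Z_{r,u}\,e^{\varepsilon(t-r)/4}(2+1/\kappa)^{\#\{\text{loud times in }(r,t]\}}.$$

If $r$ is quiet or $0$, no $e_k$ with $k\le r$ makes a later time loud. So (5) gives $Y_{r,u}\le Z_{r,u}e^{\varepsilon V_{r,t}/2}$.

*Step 3: summation.* By (11) and the definition of the deficit,

$$Z_{r,u}\le(\kappa c_1)^{u-t}Z_{r,t}\le(\kappa c_1)^{u-t}p_{r,t}\,e^{\Delta_t(\varepsilon)-\varepsilon V_{r,t}}.$$

Substitute in (13) and use $\sum_re^{-\varepsilon V_{r,t}/2}\le\sum_{i\ge0}e^{-\varepsilon i/2}$. ∎

**Theorem 1.** For all $\varepsilon,b>0$ there are $a,K$ such that, for every $b$-regular prior and all $t\ge1$:

(a) $\underline P_t(B_t(a))\ge K^{-1}e^{-\Delta_t(\varepsilon)}$;

(b) $\underline P_t(B)\le b^2e^{-\Delta_t(0)}$ for every bounded Borel set $B$;

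(c) for every $z\in\mathbb R^n$,

$$\underline P_t(\mathbb R^n\setminus\{z\})\le\frac{b^2}{\kappa}\exp\Big(\tfrac12|R^{-1/2}(y_t-Cz)|^2-\Delta_{t-1}(0)\Big).$$

*Proof:* Part (a) is Lemma 3 with $u=t$.

(b) Fix $r\le t$ and points $z_{r+1},\dots,z_t$, and let $\Sigma$ be the corresponding sum in (10). Choose a nonzero $v\in\ker O_{\nu-1}$. Let $q_s=0$ for $s\le r$, and let $q_s$ be the point mass at $z_s+\tau v$ for $s>r$.

The shift $\tau v$ does not change the likelihood of an interval with fewer than $\nu$ elements. Iterating (8) therefore gives $M_t\ge M_r\Sigma\ge p_{0,r}\Sigma/b$.

Now let $\tau\to\infty$. The masses $M_s$ stay bounded. Consider the term $s>r$ of $\rho_t$ in (8), with $j=t-s+1$. If $j\ge\nu$, its mass tends to zero because $O_jv\ne0$. If $j<\nu$, its mean moves by $\tau A^{j-1}v$, and $A^{j-1}v\neq0$ because $CA^{\nu-1}v\ne0$. In both cases its mass in $B$ tends to zero.

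Hence $\limsup\rho_t(B)\le bp_{0,t}$, and $\underline P_t(B)\le b^2p_{r,t}/\Sigma$. Optimise over $r$ and the points.

(c) Repeat the construction up to time $t-1$, now with a direction $v_s\in\ker O_i\setminus\ker O_{i+1}$ at time $s$, where $i=\min(\nu-1,t-s)$. Let $q_t$ be the point mass at $z$.

The intervals that occur in $Z_{r,t-1}$ are unaffected by the shifts, so $M_{t-1}\ge p_{0,r}\Sigma/b$. On the other hand, $L_{s,t}(z_s+\tau v_s)\to0$ for all $r<s<t$. Thus the mass of $\rho_t$ outside $\{z\}$ is at most $bp_{0,t}+o(1)$, while $\rho_t(\{z\})\ge\kappa M_{t-1}\ell_t(z)$. Divide, use $p_{t-1,t}\le c_1$, and optimise as before. ∎

## V. FORGETTING OF THE PAST

We now show that a small deficit also forces forgetting. The proof uses a local minorisation, in the spirit of [5], [6]. Lemma 3 replaces the tail and drift conditions of those papers, and suitable times are found by a counting argument of Pliss type [17].

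**Theorem 2.** For all $\varepsilon,b>0$ there are $K,\gamma>0$ with the following property. If $0\le N\le t$, and two selections have $b$-regular priors and the same $q_k$ for $t-N<k\le t$, then

$$\|\pi_t-\pi_t'\|\le Ke^{K\Delta_t(\varepsilon)-\gamma N}.$$

*Proof:* The left-hand side is at most 2. By enlarging $K$, we may assume that $N\ge1$ and $\Delta_t(\varepsilon)\le\varepsilon N/4$.

*Step 1: there are many good times.* Put $\alpha=1+|\log\kappa|$ and

$$W_{r,u}=\log(Z_{r,u}/p_{r,u})+\varepsilon V_{r,u}/2 .$$

By (11) and (12), $W$ is superadditive and $W_{u-1,u}\ge-\alpha$. Call $u\in(t-N,t]$ *low* if $\Delta_u(\varepsilon/2)=0$.

Walk backwards from $t$. From a low time $u$ move to $u-1$, and from any other time move to some $r<u$ with $W_{r,u}>0$. Stop on reaching a time $r\le t-N$. Then

$$-\alpha\cdot\#\{\text{low times}\}\le W_{r,t}\le\Delta_t(\varepsilon)-\varepsilon N/2\le-\varepsilon N/4 .$$

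So there are at least $\varepsilon N/(4\alpha)$ low times.

If $u$ is low, (12) gives $|e_k|^2\le2\alpha(1+u-k)$ for $k\le u$. Hence, for $T^2\ge2\alpha$, only an $e_k$ with $k>u$ can make $u$ loud. Also by (12), $V_{t-N,t}\le(1+\varepsilon+2\alpha)N$. By (5), we can fix $T=T(\varepsilon,\alpha)$ so that at least $\varepsilon N/(8\alpha)$ times are both low and quiet. Call these times *good*.

*Step 2: estimates at a good time $u$.* The following holds for either selection. Lemma 3, with $\varepsilon/2$ and horizon $u$, gives

$$M_{u-j}\le K(\kappa c_1)^{-j}\rho_u(B_u(a)),\qquad0\le j\le u.\tag{14}$$

Combine the case $j=0$ with Lemma 1(a),(b). For $u\le r\le t$ we get

$$\beta_{u,r}\le K,\qquad M_u/K\le\rho_u(\beta_{u,r})\le KM_u.\tag{15}$$

Moreover, the probability measures $\beta_{u,r}\rho_u/\rho_u(\beta_{u,r})$, $u\le r\le t$, all dominate one measure of constant mass $\gamma_0\in(0,1)$. It is a multiple of the restriction of $\pi_u$ to $B_u(a)$.

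Next, with $j=u-s+1$ and $\lambda_1=\sqrt\lambda$, we claim that

$$\|\rho_u^s-\rho_u^s(1)\Phi_u\|\le K\lambda_1^jM_u.\tag{16}$$

This is trivial for $j<\nu$. For $j\ge\nu$, the points $z$ with $L_{s,u}(z)\le(\lambda\kappa c_1)^j$ have total weight at most $K\lambda^jM_u$, by (14). By Lemma 1(c), each other point contributes a Gaussian whose mean and covariance are within $Kj^2\lambda^j$ of those of $\Phi_u$. Since $P>0$, its total variation distance from $\Phi_u$ is at most $Kj^2\lambda^j$. This proves (16).

*Step 3: nested intervals.* Let $u_0$ be the first good time. The relations above are homogeneous, so we may rescale the two sequences to have $M_{u_0}=M_{u_0}'=1$. For $u_0\le u\le r\le t$ put

$$\xi_{u,r}=\rho_u'(\beta_{u,r})/\rho_u(\beta_{u,r}).$$

In particular, $\xi_{u,u}=M'_u/M_u$. Let $\mathcal I_u$ be the smallest interval containing $\xi_{u,u},\dots,\xi_{u,t}$, and let $D_u$ be its length. By (7),

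$$\rho_{u+1}U_{u+1,r}(1)=\rho_uU_{u,r}(1)+\kappa M_uq_{u+1}(L_{u+1,r}),$$

and the same holds for $\rho'$ with the same $q_{u+1}$. So $\xi_{u+1,r}$ is a weighted mean of $\xi_{u,r}$ and $\xi_{u,u}$, and $\mathcal I_{u+1}\subseteq\mathcal I_u$. By (15), $\mathcal I_{u_0}\subseteq[1/K_0,K_0]$ for a constant $K_0$. Set $D_u=K_0$ for $u<u_0$. Note also that

$$(\rho')_u^s=\xi_{s-1,s-1}\,\rho_u^s\qquad\text{for }u_0<s\le u.\tag{17}$$

*Step 4: contraction.* Let $J\ge1$ be an integer, let $u\ge u_0+J$ be good, and put $v=u-J$. The signed measure

$$\sigma=\sum_{s\le v}\big((\rho')_u^s-\xi_{v,u}\rho_u^s\big)=(\rho_v'-\xi_{v,u}\rho_v)U_{v,u}$$

has total mass zero. It is therefore unchanged if we subtract from each summand its mass times $\Phi_u$.

After this subtraction, the summand with $j=u-s+1$ has norm at most $K\lambda_1^jD_{u-j}M_u$. For $s>u_0$ this follows from (16) and (17), because $\xi_{s-1,s-1}$ and $\xi_{v,u}$ both lie in $\mathcal I_{s-1}$. For $s\le u_0$ it follows from (16) for the two selections, because $M_u'\le K_0M_u$ and $D_{s-1}=K_0$.

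For $s>v$, the coefficients in (17) lie in $\mathcal I_v$, as does $\xi_{v,u}$. Hence there is a function $f$ with values in $\mathcal I_{u-J}$ such that

$$\rho_u'=f\rho_u+\sigma,\qquad\|\sigma\|\le KM_u\sum_{j>J}\lambda_1^jD_{u-j}.\tag{18}$$

Integrate $\beta_{u,r}$ in (18), and use (15) and the common minorant of Step 2. This gives

$$D_u\le(1-\gamma_0)D_{u-J}+K_1\sum_{j>J}\lambda_1^jD_{u-j},\tag{19}$$

where $\gamma_0$ and $K_1$ do not depend on $J$. Choose $J$ large, and then $\vartheta\in(\lambda_1,1)$ close to 1, so that

$$(1-\gamma_0)\vartheta^{-J}+K_1\sum_{j>J}(\lambda_1/\vartheta)^j\le1 .$$

Let $i(u)$ be the number of good times in $[u_0+J,u]$. Then $D_u\le K_0\vartheta^{i(u)}$ for all $u\le t$, by induction. At good times $u\ge u_0+J$ use (19) and $i(u-j)\ge i(u)-j$. At all other times use $D_u\le D_{u-1}$.

*Step 5: conclusion.* We have $i(t)\ge\varepsilon N/(8\alpha)-J$. If $i(t)=0$, then $N$ is bounded and there is nothing to prove. Otherwise let $u$ be the last good time, and let $\xi=M_t'/M_t$, which lies in all the intervals. By (18), $\|\rho_u'-\xi\rho_u\|\le K\vartheta^{i(t)}M_u$. Furthermore,

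$$\rho_t'-\xi\rho_t=(\rho_u'-\xi\rho_u)U_{u,t}+\sum_{s>u}(\xi_{s-1,s-1}-\xi)\rho_t^s .$$

By (15), the first term has norm at most $K\vartheta^{i(t)}M_up_{u,t}$, and $M_up_{u,t}\le KM_t$. The second has norm at most $D_uM_t$. Dividing by $M_t'\ge M_t/K_0$ gives $\|\pi_t'-\pi_t\|\le K\vartheta^{i(t)}$. ∎

**Corollary 1.** For all $\varepsilon,b>0$ there are $K,\gamma>0$ such that, for $b$-regular priors and gambles with $|g|\le1$:

(a) changing the prior changes $\underline E_t(g)$ by at most $Ke^{K\Delta_t(\varepsilon)-\gamma t}$;

(b) restarting the filter at time $t-N$ from $\Phi_{t-N}$ changes $\underline E_t(g)$ by at most $Ke^{K\Delta_t(\varepsilon)-\gamma N}$;

(c) at any level $\delta'\le\delta$, the filter differs from $\Phi_t(g)$ by at most $Ke^{K\Delta_t(\varepsilon)}\big((\delta')^\gamma+e^{-\gamma t}\big)$, with the deficit computed at level $\delta$.

*Proof:* For (a) and (b), pair selections that agree on the last $t$, respectively $N$, steps. The restarted filter corresponds to the prior $\Phi_0$ with $q_k=0$ for $k\le t-N$.

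For (c), put $\kappa'=\delta'/(1-\delta')$. A selection at level $\delta'$ is a selection at level $\delta$ with $q_k(1)\le\kappa'/\kappa$. Truncate it as in (b). The jump terms in (8) then have total mass at most $p_{0,t-N}((1+\kappa')^N-1)c_1^N$. By (11), this is at most $p_{0,t}\,\kappa'(2/\delta)^Ne^{\Delta_t(0)}$. Take the largest $N\le t$ with $(2/\delta)^N\le(\delta')^{-1/2}$, apply Theorem 2, and decrease $\gamma$. ∎

## VI. THE CONTAMINATION THRESHOLD

Now let the data be generated by (2) with an arbitrary $x_0$ and a stationary ergodic sequence $(w_k,v_k)_{k\in\mathbb Z}$ with finite second moments. These noises need not be Gaussian, white or centred.

Since $(I-GC)A$ is stable, the recursion for $x_k-\hat x_k$ has a stationary solution. We choose $\hat x_0$ accordingly. This choice does not affect the LGVM filter, and any other choice changes $\hat x_t$ by an exponentially small amount. The sequence $(e_k)_{k\in\mathbb Z}$ is then stationary and ergodic, with

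$$\bar\eta:=\mathbb E|e_k|^2<\infty .$$

Write $\underline E_t^{\,c}(g)=\underline E_t(g(\cdot-\hat x_t))$ for the lower prevision of the estimation error.

**Theorem 3.** In this setting there is $\delta_c\in(0,1)$, depending only on $A,C,Q,R$ and the law of the noises, with the following property. Let the prior give positive lower probability to some bounded set.

(a) If $\delta<\delta_c$, there are CLPs $\underline E_t^*$, given by a fixed function of $(e_t,e_{t-1},\dots)$ and not depending on the prior, such that almost surely

$$\sup_{|g|\le1}|\underline E_t^{\,c}(g)-\underline E_t^*(g)|\to0\quad\text{exponentially fast.}$$

Almost surely, $\underline E_t^*$ gives positive lower probability to a fixed ball.

(b) If $\delta>\delta_c$, there is $\gamma>0$ such that almost surely, for all large $t$, all bounded Borel sets $B$ and all gambles with $|g|\le1$,

$$\underline P_t(B)\le e^{-\gamma t},\qquad \underline E_t^{\,c}(g)\le\inf_{|x|\le\gamma\sqrt t}g(x)+e^{-\gamma t}.$$

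In particular, $\underline E_t^{\,c}(g)\to\inf g$ for every gamble $g$.

*Proof:* Almost surely $|e_k|^2=o(k)$, so the prior is regular. In the coordinates $x_k-\hat x_k$, the kernels and likelihoods depend on the data only through the innovations. Hence $\log Z_{r,t}$ is defined for all integers $r\le t$ and is a stationary process. By (11), it is superadditive and bounded by $K(t-r)$.

By the ergodic theorems of Kingman [18] and Birkhoff, there is a constant $\Gamma(\kappa)$ such that, almost surely,

$$\lim_{N\to\infty}\frac1N\log\frac{Z_{0,N}}{p_{0,N}}=\lim_{N\to\infty}\frac1N\log\frac{Z_{-N,0}}{p_{-N,0}}=\Gamma(\kappa).$$

A partition of $N$ times in (10) has between $N/(\nu-1)$ and $N$ intervals. So, for $\kappa<\kappa'$,

$$\frac{\log(\kappa'/\kappa)}{\nu-1}\le\Gamma(\kappa')-\Gamma(\kappa)\le\log(\kappa'/\kappa).$$

Thus $\Gamma$ increases strictly and continuously from $-\infty$ to $+\infty$. Let $\delta_c$ correspond to its zero.

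(b) Here $\Delta_t(0)\ge\Gamma t+o(t)$ with $\Gamma>0$, and the first bound follows from Theorem 1(b). For the second, note that

$$\underline E_t^{\,c}(g)\le g(x)+2\underline P_t(\mathbb R^n\setminus\{\hat x_t+x\})$$

and that $|y_t-C(\hat x_t+x)|\le K(|e_t|+|x|)$. Apply Theorem 1(c), with $\gamma$ small.

(a) Choose $\varepsilon>0$ with $\Gamma+\varepsilon(1+\bar\eta)<0$. Define $\Delta_t^*$ like $\Delta_t(\varepsilon)$, but with $r$ ranging over all integers $r\le t$. This sequence is stationary and almost surely finite. By (11) and (12), its increments are at least $\log\kappa$, so Birkhoff's theorem shows that $\Delta_t^*/t$ has an almost sure limit, possibly infinite. Since $\Delta_t^*/t\to0$ in probability, $\Delta_t^*=o(t)$ almost surely.

Let $\underline E_t^{(s)}$ be the centred filter started at time $s$ from $\Phi_s$. It depends only on $e_{s+1},\dots,e_t$. It is non-increasing as $s\to-\infty$, because a selection that starts earlier and has $q_k=0$ up to time $s$ reproduces $\Phi_s$. Its pointwise limit $\underline E_t^*$ is a CLP.

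For these filters the regularity constant depends neither on $s$ nor on the data. By Theorem 1(a), $\underline E_t^*$ gives lower probability at least $e^{-\Delta_t^*}/K$ to a fixed ball. By Corollary 1(b) with $N=t$, letting $s\to-\infty$,

$$\sup_{|g|\le1}|\underline E_t^*(g)-\underline E_t^{(0)}(g)|\le Ke^{K\Delta_t^*-\gamma t}.$$

Corollary 1(a) gives a bound of the same form between $\underline E_t^{(0)}$ and $\underline E_t^{\,c}$, with constants that may depend on the realisation. ∎

By Corollary 1(c), the steady state $\underline E^*_t$ tends to $\mathcal N(0,P)$ as $\delta\to0$. So the KF is recovered even when the limit $t\to\infty$ is taken first.

### A. The threshold in closed form

Call the system *balanced* if $O_{\nu-1}$ has full row rank. This holds whenever $m=1$ or $\nu=2$, and for generic $(A,C)$. Let

$$\Psi(\eta)=\sum_{j=0}^{\nu-1}e^{j\eta/2}\prod_{i=0}^{j-1}\Big(\frac{\det S}{\det S_i}\Big)^{1/2},$$

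and let $\eta_c\in\mathbb R$ be the unique solution of $\delta\,\Psi(\eta_c)=1$. Let

$$H_t(\eta)=\max_{0\le r\le t}\sum_{k=r+1}^t(|e_k|^2-\eta)$$

be Page's cumulative sum statistic [19] for the KF innovations.

**Theorem 4.** Let the system be balanced.

(a) For all $\varepsilon,b>0$ there are $a,K$ such that, for any measurement sequence, any $b$-regular prior and all $t\ge1$,

$$K^{-1}e^{-(\frac12+\varepsilon)H_t(\eta_c-\varepsilon)}\le\underline P_t(B_t(a))\le Ke^{-\frac12H_t(\eta_c)}.$$

(b) In the setting of Theorem 3, $\delta_c=1/\Psi(\bar\eta)$, which is (1).

*Proof:* Since $O_{\nu-1}$ is surjective, each $z_s$ can be chosen to attain the bound $c_j$ in (4) for all $j<\nu$ at once. Thus $Z_{r,t}=Z_{t-r}$ does not depend on the data, and

$$Z_N=\kappa\sum_{j=1}^{\nu-1}c_jZ_{N-j},\qquad N\ge\nu-1.$$

Put $\zeta=\det(2\pi S)^{-1/2}e^{-\eta_c/2}$. Then

$$\kappa\sum_{j=1}^{\nu-1}c_j\zeta^{-j}=\kappa(\Psi(\eta_c)-1)=1 .$$

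So $Z_N\zeta^{-N}$ is a weighted mean of its $\nu-1$ predecessors, and it stays between two positive constants. Consequently

$$\Big|\log\frac{Z_{r,t}}{p_{r,t}}-\frac12\sum_{k=r+1}^t(|e_k|^2-\eta_c)\Big|\le K .$$

This gives $\Gamma=(\bar\eta-\eta_c)/2$, which proves (b). It also gives $\Delta_t(0)\ge\frac12H_t(\eta_c)-K$ and

$$\Delta_t(\varepsilon')\le K+\Big(\frac12+\varepsilon'\Big)H_t\Big(\frac{\eta_c-2\varepsilon'}{1+2\varepsilon'}\Big).$$

Part (a) follows from Theorem 1 with $\varepsilon'$ small enough. ∎

**Corollary 2.** (a) If the system is balanced and the noises follow the nominal Gaussian law, then $\delta_c=1/\Psi(m)<e^{-(n-m)/2}$.

(b) For any system as in Sec. II and any $\delta\in(0,1)$, there is an i.i.d. process noise with finite variance, whose law belongs to the assumed contamination class, under which the filter becomes vacuous in the sense of Theorem 3(b).

*Proof:* (a) The $e_k$ are standard Gaussian, so $\bar\eta=m$. Moreover, $\Psi(m)>e^{m(\nu-1)/2}$ and $m\nu\ge n$.

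(b) Fix $z$ with $Cz\ne0$. With probability $\delta$, add to the nominal $w_k$ an independent jump $\pm Dz$ with a fair sign. By linearity,

$$\bar\eta=m+\delta D^2\sum_{i\ge0}\big|S^{-1/2}C[A(I-GC)]^iz\big|^2.\tag{20}$$

By (12), $\Gamma\ge\log\kappa+\bar\eta/2$, which is positive for large $D$. ∎

### B. Scope and interpretation

**Remark 1.** If $C$ is square and invertible, then $\nu=1$, no jump can hide, and there is no threshold. To see this, fix any $\zeta>0$ and redefine $Z_{r,t}=\zeta^{t-r}$. In Lemma 3 we now have $Y_{r,u}\le\prod_sh_s$, so its proof works with $\theta=\zeta/2$ and $T$ large, and with $\zeta$ in place of $\kappa c_1$. Inequality (12) holds with $\zeta/c_1$ in place of $\kappa$. With these substitutions, the proofs of Theorems 1(a), 2 and 3(a) are unchanged. A small $\zeta$ makes $\Gamma$ negative, so the conclusion of Theorem 3(a) holds for every $\delta\in(0,1)$.

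**Remark 2.** Restricting the infimum in (6) to a box only removes selections. Theorems 1(a) and 2 therefore remain valid, with constants independent of the box. We do not claim vacuity for a fixed box. However, each $\ell_kq_k$ is a total variation limit of measures $\ell_kq$ with $q$ a probability of bounded support. So, for fixed $t$, the restricted filter decreases to ours as the box grows to $\mathbb R^n$. Above the threshold, no asymptotically non-vacuous bound can thus hold uniformly in the size of the box.

**Remark 3.** The collapse is not caused by a lack of information in the data. Under any law in the class, the last $\nu-1$ transitions are nominal with probability $(1-\delta)^{\nu-1}$. On that event, the estimate $A^{\nu-1}O_\nu^+(y_{t-\nu+1},\dots,y_t)$ has a fixed Gaussian error. A large ball around it therefore has *unconditional* lower probability nearly $(1-\delta)^{\nu-1}$ or more, for all $t\ge\nu$. Yet its conditional lower probability tends to zero when $\delta>\delta_c$. The loss comes from conditioning every member of the class, as in dilation [12].

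## VII. NUMERICAL EXAMPLE

We evaluate the formulas on the tracking model of [2, Sec. VII]:

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad C=[\,1\ \ 0\,],\qquad Q=0.1I,\qquad R=0.1 .$$

Here $\nu=2$. With $\varrho=(S/R)^{1/2}$, the Riccati equation reduces to $\varrho+1/\varrho=(1+\sqrt{21})/2$, so $\varrho\approx2.369$. Theorem 4 gives

$$\delta_c=\frac1{1+\varrho\,e^{\bar\eta/2}} .$$

For exactly Gaussian data, $\delta_c\approx0.204$. Above this level the filter eventually says nothing even about the position error, although the position is measured at every step.

At $\delta=0.05$, the critical value is $\eta_c\approx4.16$. Suppose that velocity jumps of size $\pm D$ occur at the modelled frequency of 5%. Then (20) gives $\bar\eta\approx1+0.1564\,D^2$.

| $D$ | $\bar\eta$ | Long-run behaviour at $\delta=0.05$ |
|---|---|---|
| 0 | 1.00 | non-vacuous steady state |
| 4 | 3.50 | non-vacuous steady state |
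| 5 | 4.91 | vacuous |

The transition occurs at $D\approx4.50$. The experiments of [2] could not reveal it. Four of them are scalar, and so fall under Remark 1, while the fifth contains a single manoeuvre.

## VIII. CONCLUSIONS

We have answered the convergence question of [2] for the LGVM filter on $\mathbb R^n$, for reachable and observable time-invariant systems with stationary ergodic noises of finite variance, at every contamination level other than the critical one. When the state is only partly measured, there is a sharp threshold. Below it, the filter has a steady state that does not depend on the prior, and it can be truncated with an exponentially small error. Above it, the filter becomes vacuous. For balanced systems, the ordinary KF supplies everything needed to decide which case holds.

Three questions remain. We have not treated $\delta=\delta_c$. For unbalanced systems, we have characterised $\delta_c$ only as the zero of $\Gamma$. Finally, the collapse relies on jumps that concentrate far away along $\ker C$, and it would be useful to know whether the symmetric or unimodal contaminations proposed in [2] remove the threshold or only move it.
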